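\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kb}{\overline{\mathbb{K}}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\hO}{\hat{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\newcommand{\quo}{\mathbin{\mathrm{quo}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\head}{head}

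\title{Toeplitz-like matrices in zero or large characteristic:\\
a deterministic subquadratic algorithm\\ for the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toeplitz-like linear systems are solved in quasi-linear time, and recently
without randomization. For the characteristic polynomial, the published
subquadratic algorithms require a generic matrix. We remove this requirement.
Over a field whose characteristic is zero or larger than $n$, we compute the
characteristic polynomial of every $n\times n$ Toeplitz-like, Hankel-like, or
Toeplitz+Hankel-like matrix of displacement rank $\alpha$, deterministically, in
$\alpha^{O(1)}n^{2\omega/(\omega+1)+o(1)}$ field operations, where $\omega>2$ is
a feasible exponent for matrix multiplication. For fixed $\alpha$ this is
$O(n^{1.407})$, against $\sO(n^2)$ previously for arbitrary matrices and
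$O(n^{1.58})$ for generic ones. The approach views the characteristic matrix as
a family of polynomial lattices. It constructs two bivariate matrices that
nearly reduce all these lattices at once, and recovers the eigenvalues with
their multiplicities from the small problems that remain.
\end{abstract}

\noindent\textbf{Key words.} structured matrices, displacement rank,
characteristic polynomial, polynomial matrices, deterministic algorithms,
complexity

\smallskip\noindent\textbf{MSC codes.} 68W30, 15B05, 68Q25

\section{Introduction}

A structured matrix is stored using a number of field elements that is linear in
its order, and one would like to answer the basic questions of linear algebra in
time close to that size. This has been achieved for products, linear systems,
ranks and determinants. The characteristic polynomial is the main exception: to
our knowledge, no published algorithm computes it in a subquadratic number of
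field operations for an arbitrary Toeplitz matrix. This article gives such an
algorithm, over fields of zero or large characteristic.

\paragraph{The displacement structure.}
Let $\K$ be a field, and let $Z$ and $J$ be the $n\times n$ down-shift and
reversal matrices. Following Kailath, Kung, and Morf \cite{KKM79}, a matrix $A$
is \emph{Toeplitz-like} of displacement rank at most $\alpha$ if
$A-ZAZ^\T=GH^\T$ with $G,H\in\K^{n\times\alpha}$. The generator $(G,H)$
determines $A$ and serves as its data structure. Toeplitz matrices have
$\alpha\le2$. Sylvester matrices and matrices of multiplication in $\K[x]/(f)$
also have bounded displacement rank. For Toeplitz-like $A_1$ and $A_2$, the
matrix $JA_2$ is \emph{Hankel-like} and $A_1+JA_2$ is
\emph{Toeplitz+Hankel-like}. We refer to \cite{Pan01} for background.

\paragraph{Problem and context.}
We count operations in $\K$, including zero tests. We let $2<\omega\le3$ be a
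feasible exponent for matrix multiplication; one can take $\omega<2.3714$
\cite{ADW25}.

\begin{problem}[Structured characteristic polynomial]\label{pb}\ \\
\emph{Input:} generators of length $\alpha\le n$ for Toeplitz-like matrices
$A_1,A_2\in\K^{n\times n}$.\\
\emph{Output:} the polynomial $\det(yI-A)\in\K[y]$, where $A=A_1+JA_2$.
\end{problem}

Superfast structured solvers go back to Morf \cite{Morf80} and to Bitmead and
Anderson \cite{BA80}. Randomized versions handle arbitrary systems in
$\sO(\alpha^{\omega-1}n)$ operations \cite{BJMS17}. Khichane and Neiger
\cite{KN26} recently reached this bound deterministically, for both systems and
nullspaces. They do not precondition the matrix into a generic one. Instead they
compute complete bases of solutions to polynomial approximation problems, whose
degrees record any degeneracy. We carry this point of view over to matrices that
depend on a parameter.

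\paragraph{Subquadratic algorithms for generic matrices.}
Assume that $\alpha$ is fixed. Evaluating $\det(yI-A)$ at $n$ points solves
Problem~\ref{pb} in $\sO(n^2)$ operations. Villard \cite{Vil18} broke the
corresponding barrier for the resultant of generic bivariate polynomials, by
reconstructing a small block of the inverse matrix from a short expansion.
Karpman, Pernet, Signargout, and Villard \cite{KPSV21} extended this method to
the characteristic polynomial of generic Toeplitz+Hankel-like matrices, at cost
$\sO(n^{2-1/\omega})\subset O(n^{1.58})$. They also gave a Monte Carlo algorithm
of exponent less than $1.86$ for the minimal polynomial. Better exponents are
known in two special cases, again under genericity assumptions: Sylvester
matrices \cite{PSV24}, and multiplication matrices \cite{NSSV24,NSSV26}.

These methods need the small block to see all eigenvalues with their
multiplicities, and to have a fraction description with balanced degrees. Both
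properties fail on simple inputs. Repeated eigenvalues can violate the first,
and banded matrices can violate the second. Moreover, one cannot precondition
$A$ freely, since this changes its eigenvalues.

\paragraph{Main result.}

\begin{theorem}\label{thm:main}
Assume that the characteristic of $\K$ is zero or larger than $n$. There is a
deterministic algorithm that solves Problem~\ref{pb}, on every input, using
\[
  \alpha^{O(1)}\;n^{2\omega/(\omega+1)}\;2^{O(\sqrt{\log n})}
\]
operations in $\K$.
\end{theorem}

The exponent of $n$ is less than $1.407$, and it is $3/2$ with cubic matrix
multiplication. Thus the bound also improves on the generic one of \cite{KPSV21}
when $\alpha$ is fixed. We deduce it from Theorem~\ref{thm:pencil}, which gives
the determinant of a nonsingular block Toeplitz pencil up to a scalar.

\paragraph{Overview of the approach.}
We replace $yI-A$ by a block Toeplitz pencil $T(y)$. For each value $y=\eta$,
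called a \emph{fiber}, linear algebra with $T(\eta)$ amounts to reducing a
$\K[x]$-lattice of constant rank and of degree about $n$. We share this work
between fibers through \emph{frames}. A frame is a bivariate matrix whose
specializations are nearly reduced bases of sublattices of small index. A frame
of \emph{excess} $e$ leaves a problem of size $O(e)$ in each fiber. A dimension
count shows that frames of excess $e$ and $y$-degree $O(n/e)$ exist for
\emph{every} pencil. This is what replaces genericity.

Let $k\approx n^{1/(\omega+1)}$ and $\ell\approx n/k$. The algorithm has three
phases.
\begin{enumerate}
\item From $O(k)$ fibers, each of cost $n$, we compute a frame of excess $\ell$.
\item From $O(\ell)$ fibers, now of cost $\ell$ each, we compute a frame of
  excess $\sO(k)$. On degenerate inputs the data give only a \emph{rational}
  frame. We show that its denominator is small, and we clear it
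  deterministically.
\item From $\sO(n)$ fibers, now of cost $k$ each, we obtain the factor of
  $\det T$ that accounts for all eigenvalues of geometric multiplicity at most
  $k$. There are $O(\ell)$ other eigenvalues, so $O(\ell)$ values of a trace
  formula determine the missing factor.
\end{enumerate}
The dominant costs are $k^{\omega-1}n$ and $\ell^2$, and they balance.

Some ingredients have precedents. The lattice is that of matrix Pad\'e
approximation, as in \cite{LCC90,KN26}. The two frames play a role comparable to
that of the two relation matrices of \cite{NSSV26} in the generic commutative
case. The trace formula is an algebraic analogue of Widom's \cite{Wid74}. We
also need bivariate multipoint evaluation in almost linear time. Kedlaya and
Umans \cite{KU11} provide this in bit complexity over finite fields. We know of
no published algebraic version without precomputation, so
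Appendix~\ref{app} proves one.

\paragraph{Perspectives.}
Three limitations remain. The assumption on the characteristic is used to pass
from a logarithmic derivative to a polynomial, and to bound ramification in
Lemma~\ref{lem:quot}. The dependence on $\alpha$ has not been optimized.
Finally, the bound is not almost linear, and we make no claim of practical
efficiency.

\paragraph{Outline.}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:lat} translates pencils
into lattices and introduces frames. Section~\ref{sec:frac} develops the tools
on bivariate fractions that handle degenerate inputs. Section~\ref{sec:main}
presents the algorithm and proves Theorem~\ref{thm:main}.

\section{Notation}\label{sec:not}

We work with matrices having $n\times n$ blocks of size $\rho$, and we set
$r=2\rho$ and $N=\rho n$. \emph{Constants in $O(\cdot)$ may depend polynomially
on $\rho$.} The notation $\sO(\cdot)$ also hides powers of $\log n$, and
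$\hO(\cdot)$ hides a factor $2^{O(\sqrt{\log n})}$. We may assume that $n$
exceeds a fixed polynomial in $\rho$, since otherwise dense linear algebra meets
our bounds.

We use fewer than $n^2$ distinct evaluation points. If $\K$ has characteristic
$p$ with $n<p<n^2$, we find a quadratic nonresidue $c$ modulo $p$ by trial, and
we work in $\K[\iota]/(\iota^2-c)$. Zero tests are then replaced by
invertibility tests. If one of them finds a nonzero zero divisor, we learn a
square root of $c$ in $\K$ and restart in $\K$. Hence we may assume that enough
points are available.

For a bivariate polynomial or matrix $F$, we write $F_\eta=F(x,\eta)$ and
$F^\xi=F(\xi,y)$. We say that $F$ has \emph{shape} $(a,b)$ if
$\deg_xF\in\sO(a)$ and $\deg_yF\in\sO(b)$. A scalar polynomial is
\emph{primitive} if it has no nonconstant factor in $\K[x]$. Unless stated
otherwise, degrees, $\quo$ and $\rem$ refer to $x$. Rational functions are
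expanded at $x=\infty$. Then $[F]_+$ is the polynomial part of $F$, and
$[x^{-1}]F$ is its coefficient of $x^{-1}$. We write $\gcd(f,g^\infty)$ for the
largest divisor of $f$ all of whose roots are roots of $g$. Bases are formed by
columns, and reduced means column reduced \cite{Kai80}.

We use quasi-linear univariate arithmetic \cite{GG13}. Through Kronecker
substitution, it also covers products, exact divisions, determinants and
adjugates of bivariate matrices of dimension $O(1)$. We rely on the following
deterministic algorithms for univariate polynomial matrices.

\begin{itemize}
\item[(F1)] For a matrix of dimensions $O(1)$ and degree $d$, the rank and a
  reduced basis of the column module cost $\sO(d)$ \cite{ZL13,GSSV12}. The
  determinant of an $m\times m$ matrix whose column degrees sum to at most
  $\sigma\ge m$ costs $\sO(m^{\omega-1}\sigma)$ \cite{LNZ17}.
\item[(F2)] Consider $O(m)$ homogeneous linear congruences in $m$ polynomial
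  unknowns, whose moduli have total degree at most $\sigma\ge m$. For any shift,
  the shifted Popov basis of their solutions costs $\sO(m^{\omega-1}\sigma)$
  \cite{Nei16}.
\item[(F3)] Consider a matrix with $m$ columns and at most $m$ rows, whose row
  degrees sum to at most $\sigma\ge m$. A reduced basis of its right kernel
  costs $\sO(m^{\omega-1}\sigma)$, and its column degrees sum to at most
  $\sigma$.
\end{itemize}

Fact (F3) follows from the case of uniform degree $t=\lceil\sigma/m\rceil$,
which is treated in \cite{ZLS12}. Write a row as $f=\sum_{i=0}^Lf_iy^{it}$ with
$\deg f_i<t$. Replace $fv=0$ by the equations $f_iv+z_i=y^tz_{i+1}$, for
$0\le i\le L$, with $z_0=z_{L+1}=0$. This adds $O(m)$ unknowns overall. Every
nonzero solution has $\deg z_i<\deg v$, so a reduced basis projects to a reduced
basis.

\begin{lemma}\label{lem:bezout}
The coranks of the specializations of a nonsingular univariate polynomial matrix
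sum to at most the degree of its determinant. In particular, for coprime
$P,Q\in\Kb[x,y]$,
\[
 \sum_{\eta\,:\,P_\eta\ne0}\deg\gcd(P_\eta,Q_\eta)
 \le \deg_xP\,\deg_yQ+\deg_yP\,\deg_xQ ,
\]
and the same holds with $x$ and $y$ exchanged.
\end{lemma}
\begin{proof}
The first claim follows from the Smith form. For the second, apply it to the
Sylvester matrix of $P$ and $Q$ with respect to $x$.
\end{proof}

\section{Toeplitz pencils as polynomial lattices}\label{sec:lat}

Let $\varphi=\sum_{i=1}^{2n-1}\varphi_ix^i$, where the
$\varphi_i\in\K[y]^{\rho\times\rho}$ have degree at most one. We consider
\[
 T=[\varphi_{n+i-j}]_{0\le i,j<n},\qquad \tau=\det T\in\K[y],\qquad
 \theta=\tau'/\tau,
\]
and we assume $\tau\ne0$. Let $\nu(\eta)$ be the nullity of $T(\eta)$. By
Lemma~\ref{lem:bezout},
\begin{equation}\label{eq:nu}
 \sum_{\eta\in\Kb}\nu(\eta)\le N .
\end{equation}

\subsection{Fibers}

For $s=(p,q)$, with $p$ and $q$ polynomial vectors of length $\rho$, let
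$\pi(s)=(q-\varphi p)\rem x^{2n}$. The kernel of $\pi$ is generated by the
columns of
\[
 M=\begin{bmatrix}I&0\\ \varphi&x^{2n}I\end{bmatrix},\qquad \det M=x^{rn}.
\]
We let $\Lambda_\eta=M_\eta\K[x]^r$, and we define $\Lambda_y$ likewise over the
field $\K(y)$. On vectors of degree less than $n$, the map $\pi$ has a square
block triangular matrix with diagonal blocks $I$ and $-T$.

\begin{lemma}\label{lem:fiber}
The column degrees $\delta_1,\dots,\delta_r$ of a reduced basis of
$\Lambda_\eta$ satisfy
\[
 \sum_j\max(0,n-\delta_j)=\sum_j\max(0,\delta_j-n)=\nu(\eta).
\]
If $\nu(\eta)=0$, then $\Lambda_\eta$ has a unique basis of the form
$x^nI+(\text{lower terms})$. The same holds for $\Lambda_y$.
\end{lemma}
\begin{proof}
The vectors of $\Lambda_\eta$ of degree less than $n$ form a space of dimension
$\nu(\eta)$. By the predictable degree property, this dimension is the first
sum. The two sums agree because $\sum_j\delta_j=rn$. If they vanish, all
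$\delta_j$ equal $n$, and we normalize the leading matrix.
\end{proof}

\subsection{Sections and frames}

Let $\cS(e,b)$ be the space of all $s\in M\K[x,y]^r$ with $\deg_xs<n+e$ and
$\deg_ys<b$.

\begin{lemma}\label{lem:count}
Let $e\le n$ and $eb>3N$. Among any $b$ distinct points, there is an $\eta$ such
that the vectors $s_\eta$, for $s\in\cS(e,b)$, have rank $r$ over $\K(x)$.
\end{lemma}
\begin{proof}
Take $p$ with $\deg_xp<n+e$ and $\deg_yp<b-1$. Require the coefficients of
$x^{n+e},\dots,x^{2n-1}$ in $\varphi p$ to vanish. Each such $p$ extends to an
element of $\cS(e,b)$, so
\[
 \dim\cS(e,b)\ge\rho(n+e)(b-1)-\rho(n-e)b\ge reb-2N .
\]
In a reduced basis of $\Lambda_\eta$, the $j$th coordinate of $s_\eta$ has
degree less than $n+e-\delta_j$. If the $s_\eta$ have rank less than $r$, some
$r-1$ of these coordinates determine the remaining one. The $s_\eta$ then span a
$\K$-space of dimension at most $(r-1)e+\nu(\eta)$. An element of $\cS(e,b)$ is
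determined by $b$ fibers. So if the claim failed, \eqref{eq:nu} would give
$\dim\cS(e,b)\le(r-1)eb+N$, contradicting $eb>3N$.
\end{proof}

\begin{definition}
A \emph{frame of excess $e$} is a matrix $W\in\K[x,y]^{r\times r}$ such that
$\Delta=\det W$ is nonzero and $S=MW$ has degree less than $n+e$ in $x$.
\end{definition}

Any $r$ independent elements of $\cS(e,b)$ form the matrix $S$ of a frame, which
has $\deg_xW<n+e$ and $\deg_yW\le b$. Since $\det S=x^{rn}\Delta$, every frame
satisfies
\begin{equation}\label{eq:frame}
 \deg_x\Delta<re,\qquad
 \Delta S^{-1}=\adj(W)M^{-1}=x^{-rn}\adj S,\qquad
 \deg_x(\Delta S^{-1})<re-n .
\end{equation}
The \emph{top} of $S$ consists of its coefficients of degree at least
$n-\kappa e$ in $x$, for a large enough $\kappa\in O(1)$. In our applications,
$\kappa e\le n$.

\begin{lemma}\label{lem:reduce}
Let $W$ be a frame of excess $e$, and let $\eta\in\K$ with $\Delta_\eta\ne0$.
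Given $\Delta_\eta$, $W_\eta\rem\Delta_\eta$, and the top of $S_\eta$, one can
compute in $\sO(e)$ operations a polynomial matrix $C$ of degree $O(e)$ such
that $B=S_\eta C/\Delta_\eta$ is a reduced basis of $\Lambda_\eta$. Within the
same cost one obtains the column degrees of $B$, the integer $\nu(\eta)$, and
the coefficients of $B$ of degree at least $n-(r+2)e$.
\end{lemma}
\begin{proof}
We omit the index $\eta$. The module $L=\Delta S^{-1}\Lambda=\adj(W)\K[x]^r$
contains $\Delta\K[x]^r$. It is thus generated by the columns of
$[\adj(W)\rem\Delta\;\;\Delta I]$. Let $\hat S=S\quo x^{n-re}$. By
\eqref{eq:frame}, the matrix $x^{n-re}\hat SS^{-1}-I$ has negative degree. Hence
$SC$ is reduced if and only if $\hat SC$ is. The module $\hat SL$ has generators
of degree $O(e)$. We compute a reduced basis of it by (F1), and multiply it by
$\hat S^{-1}$ to get $C$. The leading coefficients of $B$ follow by a truncated
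product and division.
\end{proof}

\subsection{The logarithmic derivative}

Let $E=\left[\begin{smallmatrix}0&0\\ \partial_y\varphi&0\end{smallmatrix}\right]$.
A prime on a matrix denotes the derivative in $x$.

\begin{lemma}\label{lem:trace}
If $\nu(\eta)=0$ and $B$ is a reduced basis of $\Lambda_\eta$, then
$\theta(\eta)=-[x^{-1}]\tr(B'B^{-1}E)$.
\end{lemma}
\begin{proof}
We have $\theta(\eta)=\tr(T(\eta)^{-1}\partial_yT)$. For $p\in\K[x]^\rho$ of
degree less than $n$, set
\[
 f=B^{-1}\begin{bmatrix}0\\ (\partial_y\varphi)p\end{bmatrix},\qquad
 \begin{bmatrix}p^*\\q^*\end{bmatrix}=-B\,(f-[f]_+).
\]
The vector $(p^*,q^*)$ is polynomial and has degree less than $n$. Moreover
$(p^*,q^*+(\partial_y\varphi)p)=B[f]_+$ lies in $\Lambda_\eta$. Comparing the
coefficients of $x^n,\dots,x^{2n-1}$ gives $T(\eta)p^*=(\partial_yT)p$. Next,
\[
 [B(f-[f]_+)]_+=[w^{-1}]\,\frac{B(x)-B(w)}{x-w}\,f(w),
\]
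as one checks on each monomial of $B$. Therefore
$p^*(x)=-[w^{-1}]\mathcal K(x,w)p(w)$, where $\mathcal K$ is the leading
$\rho\times\rho$ block of $\frac{B(x)-B(w)}{x-w}B(w)^{-1}E(w)$. As
$\deg_x\mathcal K<n$, the map $p\mapsto p^*$ has trace
$-[w^{-1}]\tr\mathcal K(w,w)$. This is the claim, because the last $\rho$
columns of $E$ are zero.
\end{proof}

\section{Computing with bivariate fractions}\label{sec:frac}

From now on, $k$ is the power of two such that
$n^{1/(\omega+1)}\le k<2n^{1/(\omega+1)}$, and $\ell=\lceil4N/k\rceil$. Thus
$k\le\ell$ and $k\ell>3N$, and we have
\begin{equation}\label{eq:budget}
 k\ell\in O(n),\qquad k^\omega\in O(\ell),\qquad
 nk\le k^{\omega-1}n\in O(\ell^2),\qquad \ell^2\in O(n^{2\omega/(\omega+1)}).
\end{equation}
Our target cost is $\hO(\ell^2)$.

\subsection{Evaluation}

The following result is proved in Appendix~\ref{app}. It also applies with $x$
and $y$ exchanged.

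\begin{proposition}\label{prop:eval}
Let $F\in\K[x,y]$ have partial degrees less than $a$ and $b$. Consider pairs
$(\eta_i,g_i)$ with $\eta_i\in\K$ and $g_i\in\K[x]$ nonconstant, and let
$\sigma=ab+\sum_i\deg g_i$. Given $\sigma2^{O(\sqrt{\log\sigma})}$ distinct
elements of $\K$, all $F_{\eta_i}\rem g_i$ can be computed deterministically in
$\sigma2^{O(\sqrt{\log\sigma})}$ operations.
\end{proposition}

\subsection{Recovering denominators}

We shall know the denominator $P$ of a fraction only through the denominators of
its restrictions to lines $x=\xi$. Cancellations may occur on every line that we
can afford to examine. The next lemma only needs them to be few on average. Its
interpolation step is in the spirit of list decoding \cite{Sud97}.

\begin{lemma}\label{lem:denom}
Let $P\ne0$ be an unknown primitive polynomial with $\deg_xP\le a$ and
$\deg_yP\le b$, where $a,b\ge1$. Let $a^+=a\lfloor1+\log_2b\rfloor$. Suppose
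that a monic divisor $p_\xi$ of $P^\xi$ is known for each of $4D+8a+1$ points
$\xi$. For $R\ne0$, define
\[
 P[R]=P/\gcd(P,R),\qquad p_\xi[R]=p_\xi/\gcd(p_\xi,R^\xi).
\]
Assume that, whenever $\deg_xR\le a^+$ and $\deg_yR\le2b$,
\begin{equation}\label{eq:defect}
 \sum_\xi\big(\deg_yP[R]-\deg p_\xi[R]\big)\le D\deg_yP[R].
\end{equation}
Then one can compute a nonzero multiple $R$ of $P$, with $\deg_xR\le a^+$ and
$\deg_yR\le2b$, in $\sO((D+a^\omega)b)$ operations.
\end{lemma}
\begin{proof}
Start with $R=1$, and write $\beta=\deg_yP[R]$. Note that $p_\xi[R]$ divides the
nonzero polynomial $P[R]^\xi$. If $\beta=0$, then $P\mid R$ by primitivity, and
all $p_\xi[R]$ equal $1$. If $\beta>0$, then by \eqref{eq:defect} at most $4D$
points have $\deg p_\xi[R]<3\beta/4$. So we stop when all $p_\xi[R]$ equal $1$.

Otherwise, select the $8a+1$ points where $\deg p_\xi[R]$ is largest; there it
is at least $3\beta/4$. Using (F2), find $Q\ne0$ of least $y$-degree such that
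$\deg_xQ\le a$ and $p_\xi[R]\mid Q^\xi$ at these points. Since $P[R]$ satisfies
these conditions, $\deg_yQ\le\beta$.

Let $g=\gcd(P[R],Q)$, so that $P[RQ]=P[R]/g$. Suppose that
$\deg_yP[RQ]>\beta/2$, that is, $\deg_yg<\beta/2$. At each selected point, the
polynomial $p_\xi[R]/\gcd(p_\xi[R],g^\xi)$ has degree more than $\beta/4$. It
divides the restrictions of both $P[R]/g$ and $Q/g$, which are coprime.
Lemma~\ref{lem:bezout} gives $(8a+1)\beta/4\le2a\beta$, a contradiction.

Hence replacing $R$ by $RQ$ at least halves $\beta$. This bounds the number of
rounds and the degrees of $R$. A round costs $\sO(a^\omega b)$ for (F2), and
$\sO((D+a)b)$ for updating the $p_\xi[R]$.
\end{proof}

\subsection{Evaluating an exact quotient}

Our second frame will be a quotient that is too large to be expanded. We need it
modulo a polynomial $P$ which may share factors with the divisor, and these
factors may have high multiplicity in the divisor.

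\begin{lemma}\label{lem:quot}
Assume that the characteristic is zero or larger than $n$. Let $W$ and $c$ be
$r\times r$ matrices of shapes $(n,k)$ and $(\ell,\ell)$. Let $\Delta$ and $P$
be nonzero polynomials of shapes $(\ell,k)$ and $(k,\ell)$, with
$\deg_x\Delta\le n$. Suppose that $G=Wc/\Delta$ is polynomial. There is a set of
$\sO(n)$ exceptional points with the following property. Given $\sO(n)$ points
$\eta$, one can recognize the exceptional ones, and compute $G_\eta\rem P_\eta$
at the others, in $\hO(\ell^2)$ operations.
\end{lemma}
\begin{proof}
Let $a=\deg_xP$; we may assume $a\ge1$. Applying Proposition~\ref{prop:eval} to
$W$ and $c$ separately, we can reduce $F=Wc$ within the target cost, modulo
polynomials of total degree $\sO(\ell^2)$ on lines of either direction.

\emph{Separating the factors of $P$ by slope.}
Choose $4a+1$ points $\eta$ with $\deg P_\eta=a$. Find $R\ne0$, of partial
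degrees at most $2a$, such that $P_\eta\mid R_\eta$ at these points. There are
$(2a+1)^2$ unknowns and $(4a+1)a$ equations, so $R$ exists. Dense linear algebra
finds it in $\sO(k^{2\omega})\subset\sO(\ell^2)$ operations.

Let $P^*=P/\gcd(P,R)$ and $R^*=R/\gcd(P,R)$; we do not compute them. Consider an
irreducible factor $Q\in\Kb[x,y]$ of $P^*$. It is coprime with $R^*$, and
$Q_\eta\mid R^*_\eta$ at the chosen points. Lemma~\ref{lem:bezout} gives
$(4a+1)\deg_xQ\le2a(\deg_xQ+\deg_yQ)$. Therefore
\begin{equation}\label{eq:steep}
 \deg_xQ\le\deg_yQ\quad\text{for every irreducible factor $Q$ of $P^*$.}
\end{equation}

Let $f\in\K[x]$ be the content of $P$, and let $\lambda\in\K[x]$ be the leading
coefficient of $R$ in $y$. Call $\eta$ exceptional if $\Delta_\eta P_\eta=0$, or
if $P_\eta/f$ shares a root with $f\lambda$. Since $P/f$ is primitive, there are
$\sO(k\ell)$ such points. At any other point, write $P_\eta=fp_1p_2$, where
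\[
 p_2=\gcd\big(P_\eta/f,\;(P_\eta/\gcd(P_\eta,R_\eta))^\infty\big).
\]
The three factors are pairwise coprime, $p_1$ divides $R_\eta$, and each root of
$p_2$ is a root of $P^*_\eta$. By Chinese remaindering, it suffices to compute
$G_\eta$ modulo each factor.

\emph{Modulo $f$.}
The matrix $G\rem f$ has shape $(k,\ell)$. We interpolate it from $\sO(\ell)$
fibers, on which it equals $(F_\eta\rem f\Delta_\eta)/\Delta_\eta$. We then
evaluate it at all the given points.

\emph{Modulo $p_1$.}
Fix $t\in\sO(\ell)$ with $t>\deg_yG$. Let $\tilde G$ be the remainder of
$\lambda^tG$ in the division by $R$ with respect to $y$. It is polynomial, and
$\deg_x\tilde G\le\deg_xG+2at$, so it has shape $(n,k)$. If $\lambda(\xi)\ne0$
and $\Delta^\xi\ne0$, then, with remainders taken in $y$,
\[
 \tilde G^\xi=\lambda(\xi)^t\,(F^\xi\rem R^\xi\Delta^\xi)/\Delta^\xi .
\]
These moduli have degree $\sO(k)$, so we can interpolate $\tilde G$ from
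$\sO(n)$ such lines. As $p_1\mid R_\eta$, we have
$G_\eta=\lambda^{-t}\tilde G_\eta\bmod p_1$. Proposition~\ref{prop:eval} yields
the right-hand side.

\emph{Modulo $p_2$.}
Let $g_\eta=\gcd(\Delta_\eta,p_2^\infty)$. We obtain it from
$g=\gcd(\Delta_\eta,p_2)$ by iterating $g\leftarrow\gcd(\Delta_\eta,g^2)$ a
logarithmic number of times. We then reduce $F_\eta$ and $\Delta_\eta$ modulo
$g_\eta p_2$, and use
\[
 G_\eta=(F_\eta/g_\eta)(\Delta_\eta/g_\eta)^{-1}\bmod p_2 .
\]
Each of these steps is done for all $\eta$ at once by
Proposition~\ref{prop:eval}. It remains to show that
$\sum_\eta\deg g_\eta\in\sO(\ell^2)$.

Factor $\Delta=\prod Q^{e_Q}$ over $\Kb$. By \eqref{eq:steep}, the factors $Q$
that divide $P^*$ contribute at most $\sum e_Q\deg_yQ\le\deg_y\Delta$ on each
fiber. This is $\sO(nk)$ in total. Now let $Q\nmid P^*$ with $\deg_xQ>0$. On the
fiber $\eta$, it contributes at most
\[
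 e_Q\big(\deg\gcd(Q_\eta,P^*_\eta)+\deg\gcd(Q_\eta,\partial_xQ_\eta)\big).
\]
By the assumption on the characteristic, $Q$ and $\partial_xQ$ are coprime.
Summing over $\eta$ by Lemma~\ref{lem:bezout}, and then over $Q$, gives at most
\[
 \deg_x\Delta\deg_yP+\deg_y\Delta\deg_xP+2\deg_x\Delta\deg_y\Delta
 \in\sO(\ell^2).\qedhere
\]
\end{proof}

\section{Deterministic approach for characteristic polynomials}\label{sec:main}

\begin{theorem}\label{thm:pencil}
Let $T$ be a block Toeplitz pencil as in Section~\ref{sec:lat}, with
$\tau=\det T\ne0$. Let $d\le N$ be a known bound on $\deg\tau$, and assume that
the characteristic of $\K$ is zero or larger than $\max(n,d)$. Then
Algorithm~\ref{algo} computes $\tau$ up to a nonzero scalar, deterministically,
using $\rho^{O(1)}n^{2\omega/(\omega+1)}2^{O(\sqrt{\log n})}$ operations in $\K$.
\end{theorem}

\begin{algorithm}[\texttt{PencilDeterminant}]\label{algo}\
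\begin{enumerate}
\item Compute a frame $W_1$ of excess $\ell$ (Lemma~\ref{lem:first}).
\item Compute a matrix $c$ such that $W_2=W_1c/\Delta_1$ is a frame of excess
  $\sO(k)$ (Lemma~\ref{lem:second}).
\item Compute the $2k$ leading coefficients of the normalized basis of
  $\Lambda_y$ (Lemma~\ref{lem:generic}).
\item Deduce a polynomial $\tau_0$ that has the same order as $\tau$ wherever
  $\nu\le k$ (Lemma~\ref{lem:sat}).
\item Interpolate $\theta-\tau_0'/\tau_0$ from $O(\ell)$ values
  (Lemma~\ref{lem:oracle}), and solve $\tau'=\theta\tau$.
\end{enumerate}
\end{algorithm}

The next three subsections treat the three phases. We write $S_i=MW_i$ and
$\Delta_i=\det W_i$ for a frame $W_i$.

\subsection{The first frame}

\begin{lemma}\label{lem:first}
A frame $W_1$ of excess $\ell$ with $\deg_yS_1<k$ can be computed in
$\sO(k^{\omega-1}n)$ operations.
\end{lemma}
\begin{proof}
Take distinct points $\eta_0,\dots,\eta_k$ and set
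$\lambda_i=1/\prod_{j\ne i}(\eta_i-\eta_j)$. By (F1), compute reduced bases
$B_i$ of the $\Lambda_{\eta_i}$, with column degrees $\delta_{ij}$. Consider
vectors $u_i\in\K[x]^r$ with $\deg u_{ij}<n+\ell-\delta_{ij}$, and let $s$
interpolate the $B_iu_i$ at the $\eta_i$. Then $\deg_ys<k$ if and only if
\begin{equation}\label{eq:syz}
 \sum_{i=0}^k\lambda_iB_iu_i=0 .
\end{equation}
In that case $\pi(s)$ has $y$-degree at most $k$ and vanishes at $k+1$ points,
so $s\in\cS(\ell,k)$. Conversely, every element of $\cS(\ell,k)$ arises in this
way.

Under the degree constraints, \eqref{eq:syz} is equivalent to the same equation
modulo $x^{n+\ell}$. We apply (F2) to these $r$ congruences in $r(k+1)$
unknowns, with shift $(\delta_{ij})$. The basis columns of shifted degree less
than $n+\ell$ satisfy the constraints, and they generate all constrained
solutions over $\K[x]$. By Lemma~\ref{lem:count}, for some $i$, their blocks
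$u_i$ have rank $r$. We find $i$ and $r$ independent columns greedily. By
Lemma~\ref{lem:fiber} and \eqref{eq:nu}, this costs $\sO(k(k\ell+N))$.
Interpolation gives $S_1$, and $W_1=M^{-1}S_1$.
\end{proof}

Thus $W_1$ has shape $(n,k)$, and $\Delta_1$ has shape $(\ell,k)$.

\begin{lemma}\label{lem:oracle}
Given $W_1$ and $h$ points $\eta$ with $\Delta_{1,\eta}\ne0$, one can compute in
$\hO(nk+h\ell)$ operations the output of Lemma~\ref{lem:reduce} at all these
points, and $\theta(\eta)$ at those where $\nu(\eta)=0$.
\end{lemma}
\begin{proof}
We obtain $\Delta_{1,\eta}$ and the top of $S_{1,\eta}$ by univariate
evaluation, and $W_{1,\eta}\rem\Delta_{1,\eta}$ by Proposition~\ref{prop:eval}.
Then Lemma~\ref{lem:reduce} applies.

For $\theta$, drop the index $1$. By \eqref{eq:frame}, the matrices
$F_1=\Delta S^{-1}ES'$ and $F_2=\Delta S^{-1}ES$ are Laurent polynomials in $x$
and polynomials in $y$. We compute them once, in $\sO(nk)$ operations. On a
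fiber with $\nu(\eta)=0$, write $B=SC/\Delta$. The matrix
$U=B^{-1}S=\Delta C^{-1}$ is polynomial of degree less than $\ell$, and
\[
 B'B^{-1}=S'S^{-1}-S\,(CU'/\Delta)\,S^{-1}.
\]
Lemma~\ref{lem:trace} therefore gives, on this fiber,
\[
 \theta(\eta)=[x^{-1}]\;\tr(CU'F_2-\Delta F_1)/\Delta^2 .
\]
Here $CU'$ and $\Delta$ are polynomials of degree $O(\ell)$. So only the first
$O(\ell)$ negative powers of $x$ in $F_1$ and $F_2$ contribute. Moreover, the
polynomial parts of $F_1$ and $F_2$ may be reduced modulo $\Delta_\eta^2$, which
we do by Proposition~\ref{prop:eval}.
\end{proof}

\begin{remark}
The proofs of these two lemmas are also valid for $k\approx n^{1/\omega}$.
Interpolating $\theta$ from $O(n)$ fibers then gives $\tau$ in
$\hO(n^{2-1/\omega})$ operations. This already extends the exponent of
\cite{KPSV21} to all inputs. The remaining phases lower it.
\end{remark}

\subsection{The second frame}

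\begin{lemma}\label{lem:second}
Given $W_1$, one can compute in $\hO(\ell^2)$ operations a matrix $c$ of shape
$(\ell,\ell)$ such that $W_2=W_1c/\Delta_1$ is a frame, with a known excess
$e_2\in\sO(k)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, there is a frame $W_0$ of excess $k$ with
$\deg_yS_0<\ell$. We use it only in the analysis. Let $a=rk$ and $b=r\ell$, so
that $\deg_x\Delta_0<a$ and $\deg_y\Delta_0<b$.

Fewer than $\ell$ points have $\nu(\eta)>k$. Hence Lemma~\ref{lem:oracle},
applied to $O(\ell)$ points, provides a set $\cH$ of $h=9r^2\ell$ points with
$\Delta_{1,\eta}\ne0$ and $\nu(\eta)\le k$. It also provides reduced bases
$B_\eta=S_{1,\eta}C_\eta/\Delta_{1,\eta}$ at these points. Their column degrees
lie between $n-k$ and $n+k$.

\emph{Step 1: interpolating the leading coefficients.}
For $\deg s<n+k$, let $\head(s)=s\quo x^{n-a}$, seen as a vector of
$m=r(a+k)\in O(k)$ coefficients. For $\eta\in\cH$, this map is injective on
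$\{s\in\Lambda_\eta:\deg s<n+k\}$. Let $V_\eta\subset\K^m$ be its image. It is
spanned by the vectors $\head(x^iB_{\eta,*j})$ with $i<n+k-\delta_j$, which we
know. Dense linear algebra gives equations for all $V_\eta$ in
$O(\ell k^\omega)$ operations.

The conditions $v(\eta)\in V_\eta$, for $v\in\K[y]^m$ and $\eta\in\cH$, amount
to at most $m$ congruences modulo $\prod_{\cH}(y-\eta)$. We compute a reduced
basis of their solutions by (F2), and we retain its columns of degree less than
$\ell$. These generate over $\K[y]$ every solution of degree less than $\ell$,
and in particular the columns of $\head(S_0)$.

View the retained columns as a bivariate matrix $v$ with $r$ rows. For each
$\eta\in\cH$, dense linear algebra gives the unique matrix $u_\eta$ such that
$s_\eta=B_\eta u_\eta$ has degree less than $n+k$ and $\head(s_\eta)=v_\eta$.
We do not expand $s_\eta$.

\emph{Step 2: these fibers come from a fraction with a small denominator.}
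Let $\Sigma=\Delta_0S_0^{-1}$ and $t=[x^{n-a}\Sigma v]_+$. By \eqref{eq:frame},
$t$ is a polynomial matrix with $\deg_xt<a+k$ and $\deg_yt<b$. For $\eta\in\cH$,
the matrix $\Sigma_\eta s_\eta=\adj(W_{0,\eta})M_\eta^{-1}s_\eta$ is polynomial.
On the other hand, $\Sigma_\eta(s_\eta-x^{n-a}v_\eta)$ has negative degree.
Therefore $\Sigma_\eta s_\eta=t_\eta$, and
\begin{equation}\label{eq:rat}
 \Delta_{0,\eta}\,s_\eta=S_{0,\eta}\,t_\eta\qquad\text{for all }\eta\in\cH .
\end{equation}
The columns of $S_{0,\eta}$ are linear combinations of those of $s_\eta$. So if
$\Delta_{0,\eta}\ne0$, the matrices $u_\eta$, $s_\eta$ and $t_\eta$ have rank
$r$, and they have the same column dependencies. Hence $t$ has rank $r$.

Let $\mathcal I$ be the column rank profile of $t$. It is also that of $u_\eta$,
unless $\Delta_0\det t_{\mathcal I}$ vanishes identically on the fiber $\eta$.
This excludes fewer than $(r+1)b<h/2$ points. So we find $\mathcal I$ as the
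most frequent column rank profile among the $u_\eta$, in $\sO(\ell k^2)$
operations. From now on we keep only these $r$ columns, so $\det t\ne0$.

Compute $c_\eta=C_\eta u_\eta=\adj(W_{1,\eta})M_\eta^{-1}s_\eta$, which has
degree $O(\ell)$. Let $Y=\adj(W_1)W_0t$, so that $\deg_yY\le3b$. Then
\eqref{eq:rat} gives
\begin{equation}\label{eq:rat2}
 \Delta_{0,\eta}\,c_\eta=Y_\eta\qquad\text{for all }\eta\in\cH .
\end{equation}

\emph{Step 3: clearing the denominator of $Y/\Delta_0$.}
Let $\lambda_\eta=1/\prod_{\eta'\in\cH\setminus\{\eta\}}(\eta-\eta')$ and
$\sigma_j=\sum_{\cH}\lambda_\eta\eta^jc_\eta$. For $R=\sum_iR_i(x)y^i$, write
\[
 (R\cdot\sigma)_j=\sum_iR_i\sigma_{i+j}
 =\sum_{\eta\in\cH}\lambda_\eta\eta^jR_\eta c_\eta .
\]
These terms vanish for $0\le j<h-1-d'$ if and only if the interpolant of the
$R_\eta c_\eta$ has $y$-degree at most $d'$. Put $h'=h-1-3b$, and note that
$h'\ge5b$. By \eqref{eq:rat2}, the terms $\sigma_0,\dots,\sigma_{h'-1}$ begin an
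infinite sequence $\tilde\sigma$ of matrices over $\K(x)$ with
$\Delta_0\cdot\tilde\sigma=0$. Let $P$ be its minimal polynomial, scaled to be a
primitive element of $\K[x,y]$. Then $P\mid\Delta_0$.

For $\xi\in\K$, the terms $\sigma_j(\xi)$ with $j<4b$ begin an infinite sequence
annihilated by $P^\xi\ne0$. Its minimal polynomial $p_\xi$ divides $P^\xi$. We
compute $p_\xi$ from the first $2b$ terms, in $\sO(b)$ operations.

We now check \eqref{eq:defect}. Let $R$ be as in Lemma~\ref{lem:denom}. The
sequence $R\cdot\tilde\sigma$ has minimal polynomial $P[R]$, of some degree
$\beta$ in $y$. Its first $2b$ terms are polynomials in $x$, of degree at most
some $D\in\sO(\ell)$ that does not depend on $R$. At $x=\xi$, these terms begin
a sequence with minimal polynomial $p_\xi[R]$. View each term as a column
vector. The block Hankel matrix with $\beta$ block rows and $\beta$ columns then
has rank $\beta$, and it has rank at most $\deg p_\xi[R]$ at $x=\xi$.
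Lemma~\ref{lem:bezout}, applied to a nonsingular $\beta\times\beta$ submatrix,
gives \eqref{eq:defect}.

Lemma~\ref{lem:denom} thus yields a nonzero multiple $R_1$ of $P$, of shape
$(k,\ell)$, with $\deg_yR_1\le2b$. The cost is $\sO(\ell^2)$, including the
computation of the $\sigma_j(\xi)$. We have $(R_1\cdot\sigma)_j=0$ for
$j<h'-2b$. So the interpolant $c_1$ of the $R_{1,\eta}c_\eta$ has $y$-degree at
most $5b$, and we compute it. By \eqref{eq:rat2}, the matrix $\Delta_0c_1-R_1Y$
vanishes on $\cH$. Its $y$-degree is less than $h$, so it is zero. Consequently
\begin{equation}\label{eq:both}
 W_1c_1/\Delta_1=R_1W_0t/\Delta_0 .
\end{equation}

\emph{Step 4: clearing the poles along $\Delta_1$.}
Let now $X/P$ be the fraction \eqref{eq:both} in lowest terms, with $X$ a matrix
and $P$ a scalar. Then $P$ divides both $\Delta_0$ and $\Delta_1$. Hence both
partial degrees of $P$ are at most $a$.

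On a fiber $\eta\in\cH$, the fraction equals $R_{1,\eta}M_\eta^{-1}s_\eta$,
which is polynomial. So any factor $f\in\K[x]$ of $P$ divides $X_\eta$ for all
$\eta\in\cH$. As $\deg_yX\le k+5b<h$, it divides $X$. This shows that $P$ is
primitive.

For $\xi$ with $\Delta_1^\xi\ne0$, let $p_\xi$ be the reduced denominator of
$W_1^\xi c_1^\xi/\Delta_1^\xi$. By Proposition~\ref{prop:eval}, we obtain $O(n)$
of these polynomials in $\hO(\ell^2)$ operations. We apply
Lemma~\ref{lem:denom} with both degree bounds equal to $a$.

To check \eqref{eq:defect}, write $RX/P=X^*/P[R]$ in lowest terms, and let
$\beta=\deg_yP[R]$. We may assume $\beta\ge1$. The matrix $X^*$ has shape
$(n,\ell)$, and $p_\xi[R]$ is the reduced denominator of the restriction of this
fraction to $x=\xi$. The degree of $P[R]^\xi$ is less than $\beta$ for at most
$a$ values of $\xi$. Some $\Kb$-linear combination of the entries of $X^*$ is
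coprime with $P[R]$. By Lemma~\ref{lem:bezout}, the left-hand side of
\eqref{eq:defect} is thus at most
\[
 a\beta+\beta\deg_xX^*+a\deg_yX^*\le D\beta,\qquad\text{for some }D\in O(n).
\]
We obtain a nonzero multiple $R_2$ of $P$, of shape $(k,k)$, in
$\sO(nk+k^{\omega+1})\subset\sO(\ell^2)$ operations.

Finally, set $c=R_2c_1$. The matrix
$W_2=W_1c/\Delta_1=R_1R_2W_0t/\Delta_0$ is polynomial and nonsingular. From
$S_2=R_1R_2S_0t/\Delta_0$, we see that it is a frame of excess
$e_2=a+2k+\deg_x(R_1R_2)$.
\end{proof}

\subsection{Eigenvalues and multiplicities}

Let $\mathbf B=x^nI+\cdots$ be the normalized basis of $\Lambda_y$. Its lower
coefficients solve a linear system whose matrix is the restriction of $\pi$ to
degrees less than $n$. By Cramer's rule, they have common denominator $\tau$ and
numerators of degree $O(n)$. When $\nu(\eta)=0$, the matrix $\mathbf B$
specializes to the normalized basis of $\Lambda_\eta$.

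\begin{lemma}\label{lem:generic}
Given $W_1$ and $c$, one can compute the coefficients of
$x^n,\dots,x^{n-2k+1}$ in $\mathbf B$, together with $\Theta(n)$ points where
$\nu=0$, in $\hO(\ell^2)$ operations.
\end{lemma}
\begin{proof}
The polynomial $\Delta_2=\det(c)/\Delta_1^{r-1}$ has shape $(k,\ell)$, and it
costs $\sO(\ell^2)$. The top of $S_2=S_1c/\Delta_1$ consists of $\sO(k)$
coefficients, each of $y$-degree $\sO(\ell)$. We interpolate it from $\sO(\ell)$
fibers, on each of which it costs $\sO(\ell)$.

Lemma~\ref{lem:quot}, with $P=\Delta_2$, gives $W_{2,\eta}\rem\Delta_{2,\eta}$
at $\sO(n)$ points. We apply Lemma~\ref{lem:reduce} at each of them, at total
cost $\sO(nk)$. At most $N$ points have $\nu>0$. From the others we recover the
$O(k)$ required elements of $\K(y)$ by rational interpolation.
\end{proof}

\begin{lemma}\label{lem:sat}
From these coefficients, one can compute in $\sO(k^{\omega-1}n)$ operations a
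nonzero $\tau_0\in\K[y]$ of degree $O(n)$ such that
$\ord_\eta\tau_0=\ord_\eta\tau$ for all $\eta\in\Kb$ with $\nu(\eta)\le k$.
\end{lemma}
\begin{proof}
For $1\le e\le k$, let $\cG_e$ be the set of vectors in $\K[x,y]^r$ of the form
\[
 s\quo x^{n+e-2k},\qquad s\in\Lambda_y,\quad\deg s<n+e .
\]
It is a saturated $\K[y]$-submodule of $\K[y]^{2rk}$, of rank $re$. On vectors
of degree less than $n+e$, the map $\pi$ is a pencil with $rn$ rows. Its kernel
thus has a basis whose $y$-degrees sum to at most $rn$. The truncations of these
vectors span $\cG_e$ over $\K(y)$. Hence the $y$-degrees of a reduced basis of
$\cG_e$ also sum to at most $rn$.

The module $\cG_1$ is the saturation of the module generated by the columns of
$\mathbf B\quo x^{n+1-2k}$, after clearing denominators. Each $s\in\Lambda_y$ of
degree less than $n+2e$ can be written $s_1+x^es_2$, with $s_1,s_2\in\Lambda_y$
of degree less than $n+e$. So if $V$ is a basis of $\cG_e$ and $2e\le k$, then
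$\cG_{2e}$ is the saturation of the column module of $[V\quo x^e\;\;V]$.

A saturation is the right kernel of a left kernel. Two calls to (F3) compute a
reduced basis of it in $\sO(k^{\omega-1}n)$ operations. After $\log_2k$
doublings we have a basis of $\cG_k$. We let $\tau_0$ be the determinant of its
$rk$ rows that correspond to $x^k,\dots,x^{2k-1}$, computed by (F1).

Let $\nu(\eta)\le k$, and work over the local ring $\mathcal O$ of $\Kb[y]$ at
$\eta$. Restrict $\pi$ to vectors of degree less than $n+k$, and call
$\mathcal E$ its kernel. All column degrees of a reduced basis of $\Lambda_\eta$
lie between $n-k$ and $n+k$. This has two consequences.

First, the kernel of the restriction has dimension exactly $rk$ at $y=\eta$. So
the restriction is surjective over $\mathcal O$, and $\mathcal E$ is a direct
summand that specializes to this kernel.

Second, the map $s\mapsto s\quo x^{n-k}$ is injective on $\mathcal E$ modulo
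$y-\eta$. Its image is therefore saturated, and equals $\cG_k\otimes\mathcal O$.

It follows that $\ord_\eta\tau_0$ is the length of
$\mathcal O^{rk}/(\mathcal E\quo x^n)$. By surjectivity, this module is
isomorphic to the cokernel of $\pi$ on vectors of degree less than $n$. That
cokernel has length $\ord_\eta\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
By \eqref{eq:budget} and the lemmas above, the first four steps of
Algorithm~\ref{algo} cost $\hO(\ell^2)$. By Lemma~\ref{lem:sat} and
\eqref{eq:nu}, the fraction $\tau/\tau_0$ has fewer than $\ell$ distinct zeros
and poles in $\Kb$. Its logarithmic derivative $\theta-\tau_0'/\tau_0$ thus has
numerator and denominator of degree less than $\ell$.

Among the points of Lemma~\ref{lem:generic}, select $2\ell$ such that
$\Delta_{1,\eta}\ne0$. There $\tau$ and $\tau_0$ do not vanish, and
Lemma~\ref{lem:oracle} gives $\theta(\eta)$ at total cost $\hO(\ell^2)$. Rational
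interpolation then yields $\theta$. Finally, at one such point $\eta$, we solve
$\tau'=\theta\tau$ in power series by Newton iteration. This gives
$\tau/\tau(\eta)$ modulo $(y-\eta)^{d+1}$ in $\sO(n)$ operations, dividing only
by the integers $1,\dots,d$.
\end{proof}

\subsection{From generators to pencils}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $A-ZAZ^\T=GH^\T$. Then $A=\sum_{j=1}^\alpha L_jU_j$, where
$L_j$ and $U_j^\T$ are the lower triangular Toeplitz matrices with first columns
$G_{*j}$ and $H_{*j}$ \cite{KKM79}. Taking a Schur complement,
\[
 \det(yI-A)=\det\begin{bmatrix}
  yI&L_1&\cdots&L_\alpha\\ U_1&I\\ \vdots&&\ddots\\ U_\alpha&&&I
 \end{bmatrix}.
\]
All blocks are Toeplitz. A simultaneous permutation of rows and columns turns
this matrix into a block Toeplitz pencil with $\rho=\alpha+1$. Its determinant
is monic of degree $n$, so Theorem~\ref{thm:pencil} applies with $d=n$.

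Now let $A=A_1+JA_2$. The matrix $Q=Z+Z^\T$ commutes with $J$. So the usual
conversions between displacement operators \cite{Pan01} express $QA-AQ$ as a
product of two matrices with inner dimension $O(\alpha)$.

Define $u_{-1}=0$, $u_0=1$, and $u_{j+1}=xu_j-u_{j-1}$. Let $V$ have the
coefficient vectors of $u_0,\dots,u_{n-1}$ as columns. Then $VQV^{-1}$ is the
companion matrix of $u_n$, which differs from $Z$ in one column. Multiplying a
vector by $V$ costs $\sO(n)$, by divide and conquer on the recurrence. The same
holds for $V^{-1}$, by the substitution $x=w+w^{-1}$ and the identity
$(w-w^{-1})u_j(w+w^{-1})=w^{j+1}-w^{-j-1}$. It holds for the transposes by the
transposition principle \cite{BCS97}.

Hence, for $\tilde A=VAV^{-1}$, we obtain a factorization of
$\tilde AZ-Z\tilde A$ with inner dimension $O(\alpha)$ in $\sO(\alpha n)$
operations. With $e_1$ the first unit vector, the identity
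\[
 \tilde A-Z\tilde AZ^\T=(\tilde AZ-Z\tilde A)Z^\T+\tilde Ae_1e_1^\T
\]
gives a generator of length $O(\alpha)$ for $\tilde A$. Since $\tilde A$ is
similar to $A$, the first case concludes.
\end{proof}

\appendix
\section{Bivariate evaluation in almost linear time}\label{app}

This appendix proves Proposition~\ref{prop:eval}. The reduction to many
variables of small degree is that of Kedlaya and Umans \cite{KU11}. Exchanging
variables one at a time is related to the reshaping method of \cite{NRS20},
which needs precomputed relations. Here we obtain the relations from a
deformation, in the manner of Strassen \cite{Str73}. The deformation is cheap
because the result has small degree in the deformation parameter. Villard
\cite{Vil26} exploits a similar truncation for dense determinants over rings.

\begin{lemma}\label{lem:compose}
Let $d\ge2$, $m\ge1$ and $L=d^m$. Let $\Phi\in\K[z_0,\dots,z_{m-1}]$ have
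partial degrees less than $d$, and let $a_0,\dots,a_{m-1}\in\K[x]/(x^L)$. Then
$\Phi(a_0,\dots,a_{m-1})$ can be computed in $2^{O(m)}d^{O(1)}L$ operations.
\end{lemma}
\begin{proof}
Let $\mathcal R=\K[t]/(t^{md})$ and $\mathcal A=\mathcal R[x]/(x^L)$, and set
\[
 b_j=x^{d^j}+t\,(a_j-x^{d^j}).
\]
As a polynomial in $t$, $\Phi(b_0,\dots,b_{m-1})$ has degree less than $md$. So
it suffices to compute it in $\mathcal A$ and to substitute $t=1$.

For $0\le i\le m$, let $\ev_i:\mathcal R[z_0,\dots,z_{m-1}]\to\mathcal A$ send
$z_j$ to $x^{d^j}$ if $j<i$, and to $b_j$ otherwise. Let $\mathcal V$ be the
module of polynomials of partial degrees less than $d$. Modulo $t$, each $\ev_i$
is Kronecker substitution. Hence it restricts to a bijection
$\mathcal V\to\mathcal A$, whose inverse we denote by $\ev_i^{-1}$. The maps
$\ev_m$ and $\ev_m^{-1}$ only reindex coefficients. We want $\ev_0(\Phi)$. Call
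a computation \emph{cheap} if it costs $2^{O(m)}d^{O(1)}L$.

\emph{Multiplication at stage $i$.}
Set $z_m=0$ and $\gamma_j=z_j^d-z_{j+1}$. A polynomial $P$ of partial degrees at
most $2d-2$ can be written
\[
 P=\sum_{\mu\in\{0,1\}^m}P_\mu\gamma^\mu,\qquad P_\mu\in\mathcal V .
\]
Indeed, for $j=0,\dots,m-1$ in turn, write each current coefficient as
$P^{(0)}+z_j^dP^{(1)}$ with both parts of degree less than $d$ in $z_j$, and
replace $z_j^d$ by $\gamma_j+z_{j+1}$. The degree in $z_{j+1}$ stays below $2d$.
This process is cheap and $\mathcal R$-linear.

Define the \emph{table} of stage $i$ as the list of the
$w_\mu=\ev_i^{-1}(\ev_i(\gamma^\mu))$, for $\mu\ne0$. Since
$\ev_i(\gamma_j)=0\bmod t$, each $w_\mu$ is divisible by $t$. Now
\[
 \ev_i(P)=\ev_i(P_0)+\ev_i\Big(\sum_{\mu\ne0}P_\mu w_\mu\Big).
\]
The last sum again has partial degrees at most $2d-2$, and it is divisible by
one more power of $t$ than $P$. After $md$ repetitions it vanishes, and we have
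$\ev_i^{-1}(\ev_i(P))$. This uses at most $md\,2^m$ products of elements of
$\mathcal V$. So, given the table, the multiplication of $\mathcal A$
transported to $\mathcal V$ by $\ev_i$ is cheap.

\emph{Changing stage.}
Let $\Theta_i=\ev_{i+1}^{-1}\circ\ev_i$ on $\mathcal V$. Write
$\Psi\in\mathcal V$ as $\sum_{u<d}\Psi_uz_i^u$, with the $\Psi_u$ free of $z_i$.
Then $\ev_i(\Psi)=\sum_u\ev_{i+1}(\Psi_u)b_i^u$. Given the table of stage $i+1$
and the element $\ev_{i+1}^{-1}(b_i)$, Horner's rule applies $\Theta_i$ with $d$
multiplications at stage $i+1$. As $\Theta_i$ is the identity modulo $t$, we
have
\[
 \Theta_i^{-1}=\sum_{u<md}(\mathrm{id}-\Theta_i)^u .
\]
So both $\Theta_i$ and $\Theta_i^{-1}$ are cheap to apply.

\emph{Building the tables.}
Proceed for $i=m,m-1,\dots,1$. We have
$\ev_i^{-1}=\Theta_i^{-1}\cdots\Theta_{m-1}^{-1}\ev_m^{-1}$, and this uses only
the data of stages larger than $i$. We apply it to $b_{i-1}$ and to the
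$2^m-1$ elements $\ev_i(\gamma^\mu)$, which we compute directly in $\mathcal A$.
All of this is cheap. Finally,
$\ev_0(\Phi)=\ev_m\Theta_{m-1}\cdots\Theta_0(\Phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Let $d=2^{\lceil\sqrt{\log_2\sigma}\rceil}$ and
$m=\lceil\log_d\sigma\rceil+4$. We may assume that $\sigma$ is large, so that
$m\le d$ and $d^m\ge(md)^2\sigma$. Expanding exponents in base $d$, write
\[
 F=\Phi(x,x^d,x^{d^2},\dots,y,y^d,y^{d^2},\dots),
\]
where $\Phi$ has $m$ variables, some possibly unused, and partial degrees less
than $d$.

For each $i$, reduce these arguments modulo $(g_i,y-\eta_i)$. Substituting the
remainders into $\Phi$ gives a polynomial in $x$ of degree less than
$md\deg g_i$, which is congruent to $F_{\eta_i}$ modulo $g_i$. We shall
interpolate it from $md\deg g_i$ values. Overall, it thus suffices to evaluate
$\Phi$ at no more than $md\sigma$ points of $\K^m$.

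Interpolate the coordinates of these points by polynomials $a_0,\dots,a_{m-1}$
of degree less than $md\sigma$. Then $\Phi(a_0,\dots,a_{m-1})$ has degree less
than $d^m$, so Lemma~\ref{lem:compose} computes it exactly. Univariate
evaluation gives the required values. The total cost is
$2^{O(m)}d^{O(1)}\sigma=\sigma2^{O(\sqrt{\log\sigma})}$.
\end{proof}

\end{document}
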